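# Explainable $k$-medians Clustering without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In explainable $k$-medians clustering, introduced by Dasgupta, Frost, Moshkovitz, and Rashtchian (2020), a reference clustering is replaced by a threshold decision tree with $k$ leaves. Makarychev, Papanikolaou, and Shan (2025) obtained the ratio $\tilde O(p\log^{1+1/p-1/p^2}k)$ under the $\ell_p$ norm, using cuts tuned to $p$. They also showed that no distribution over trees is near-optimal for all $p$, because the best clustering changes with $p$. We ask whether a *fixed* clustering can be explained without knowing the norm.

We show that it can. Every clustering has one distribution over $k$-leaf trees with expected ratio $O(\min\{p,\log k\}^2\log^2k\log\log k)$, simultaneously for all $p\in[1,\infty]$ and all monotone rescalings of the features. Among guarantees that cover all finite $p$, the exponent $2$ of $\log k$ is optimal: even an arbitrarily short range of exponents ending at $p>1$ forces the ratio $\tilde\Omega(\log^{2-1/p}k)$. If a single tree must serve all $p$, the optimal dependence on the dimension is $\sqrt{\log d}$, up to factors polylogarithmic in $k$.

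## 1 Introduction

An explanation of an automated decision is read by people who measure error in different ways. Some care about the total deviation over all features, and others about the largest one. They may also disagree on the importance and scale of each feature. Ideally, the same explanation would be accurate for all of them.

We study this question for explainable clustering, as defined by Dasgupta et al. (2020). A *reference clustering* of a finite multiset $X\subset\mathbb R^d$ consists of a set $C$ of $k\ge2$ centers and an assignment $\kappa:X\to C$. In a *threshold tree*, every internal node tests one coordinate against a threshold. A *tree for $C$* has exactly one center in each leaf, and $\mathcal T(x)$ is the center in the leaf reached by $x$. For $f=\kappa$ or $f=\mathcal T$, let
$$\mathrm{cost}_p(X,f)=\sum_{x\in X}\|x-f(x)\|_p .$$
The *competitive ratio* is the expected cost of the tree divided by the cost of $\kappa$. We write $\mathrm{OPT}_{k,p}(X)$ for the smallest cost of a $k$-clustering.

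For $p=1$, Dasgupta et al. (2020) placed the best ratio between $\Omega(\log k)$ and $O(k)$. Polylogarithmic bounds were found by Makarychev and Shan (2021), Gamlath et al. (2021), and Esfandiari et al. (2022). The optimal order $\log k$ was reached by Gupta et al. (2023) and Makarychev and Shan (2023). For general finite $p$, Makarychev, Papanikolaou, and Shan (2025), henceforth MPS, proved the bound $O(p\log^{1+1/p-1/p^2}k\log\log k)$.

MPS also gave an instance on which every distribution over trees costs $\Omega(d^{1/4})\,\mathrm{OPT}_{k,p}(X)$ for some $p$. In that instance, one point has different nearest centers in $\ell_1$ and $\ell_2$, so unconstrained clusterings suffer the same loss. Gravin and Jia (2026) study this conflict between norms for unconstrained clustering. Neither result says whether the step from a clustering to its *explanation* needs the norm.

The best bound we can extract from earlier work for this step is $k$. Given $\kappa$, the mistake-minimizing algorithm of Dasgupta et al. never evaluates a norm. At any node, average over the cuts between the two farthest centers, weighting coordinates by a dual unit vector. This shows that the number of mistakes times the diameter is at most $\mathrm{cost}_p(X,\kappa)$, and there are $k-1$ nodes.

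In this paper, we improve this bound exponentially. We construct one distribution over trees for $C$ such that, for all $p\in[1,\infty]$,
$$\mathbf E[\mathrm{cost}_p(X,\mathcal T)]\le O\big(\min\{p,\log k\}^2\log^2k\log\log k\big)\cdot\mathrm{cost}_p(X,\kappa).\tag{1}$$
The same distribution satisfies (1) after any monotone transformation of the individual features, including reweighting or deleting them (Theorem 5.1). It must depend on $\kappa$, since the instance of MPS rules out algorithms that see only the centers.

Our second contribution shows that not knowing $p$ has a price. If $p$ is only known to lie in an interval $(p_0,p_1)$, the ratio can be
$$\Omega\Big(\log k\cdot(\log k/\log\log k)^{1-1/p_1}\Big),$$
even when $\kappa$ is a constant-factor approximation in every $\ell_p$ norm (Theorem 4.1). For example, an unknown $p\in(1.99,2)$ costs $\tilde\Omega(\log^{1.5}k)$, while MPS achieve $\tilde O(\log^{1.25}k)$ for each known $p$ in this range. Letting $p_1$ grow shows that the factor $\log^2k$ in (1) has the optimal exponent.

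Finally, a single tree achieves the ratio $\sqrt{\log d}\cdot\mathrm{polylog}\,k$ for all $p$, and the factor $\sqrt{\log d}$ is necessary (Theorems 5.2 and 4.2).

### 1.1 Techniques

By the minimax theorem, it suffices to build a good tree for any *sum* of rescaled $\ell_p$ distances. Räcke (2008) and Moitra (2009) used such duality for oblivious routing and vertex sparsifiers. From Makarychev and Shan (2021) and MPS we take the median anchor, the distribution of a single cut, and the analysis through fallback centers and a recurrence. We run the process in continuous time, as in Gupta et al. (2023) and Makarychev and Shan (2023).

The difficulty is that these cuts separate a point $y$ from the anchor $m$ at rate $\|y-m\|_p^p$. For a sum of distances, we need rates that are linear in each distance. We obtain them by drawing cuts in *bursts*, which end after their $l$-th cut with probability $1/(pl)$. The length of a burst then has the distribution of Sibuya (1979), and bursts separate $y$ from $m$ at rate exactly $\|y-m\|_p$.

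A long burst offers a misrouted point many possible destinations, and its destination changes as centers leave the cell. A random-order argument, in the spirit of Călinescu et al. (2005), shows that only $O(p)$ destinations occur per anchor in expectation.

For the lower bound, we build a gadget that sends a misrouted point $\log k$ times farther than necessary. We nest $L\approx\log k/\log\log k$ levels of this gadget, so that a perturbation of norm $L^{1/p}$ is exposed at every level. A Reed–Solomon code makes it expensive for a tree to process the levels out of order.

## 2 Algorithm

Let $V=X\cup C$ and $\lambda=\lceil\log_2k\rceil+1$. A *rescaling* is a map $\phi(y)=(\phi_1(y_1),\dots,\phi_d(y_d))$ in which every $\phi_i$ is nondecreasing. A *distance of exponent $p$* is a function $(y,z)\mapsto\|\phi(y)-\phi(z)\|_p$. It may vanish on distinct points. The algorithm in this section receives distances $\rho_1,\dots,\rho_n$ with exponents $p_j\le2\lambda$, and builds a tree for their sum $\rho=\sum_j\rho_j$.

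**States.** The state of a cell is a pair $(S,S^*)$. Here $S$ is its set of centers, and the *snapshot* $S^*\supseteq S$ is a subset of $C$ with $|S|>\frac34|S^*|$. The *anchor* $m$ is the coordinate-wise lower median of $S^*$.

**Cuts.** For each coordinate $i$ and each two consecutive values $a<b$ of that coordinate on $V$, consider the cut at $(a+b)/2$. Let $h$ be its side that does not contain $m$. If $\rho_j$ uses the rescaling $\phi$, give $h$ the weight
$$\mu_j(h)=\Big|\,|\phi_i(b)-\phi_i(m_i)|^{p_j}-|\phi_i(a)-\phi_i(m_i)|^{p_j}\Big|.$$
Let $H$ be the set of these half-spaces, and let $H(y)$ consist of those containing $y$. Each half-space contains at most half of $S^*$. By telescoping,
$$\mu_j(H(y))=\rho_j(y,m)^{p_j}\qquad\text{for all }y\in V.\tag{2}$$

**Bursts.** A *burst of type $j$* is a sequence $h_1,\dots,h_\Lambda$ of independent samples from $\mu_j/\mu_j(H)$. Independently of the samples, it ends after its $l$-th element with probability $1/(p_jl)$, given that it has reached that element. Bursts of type $j$ arrive as a Poisson process of rate $\mu_j(H)^{1/p_j}$, independently for different types and cells.

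> **Algorithm** Partition_Cell
>
> **Input:** a cell with state $(S,S^*)$. **Output:** a tree for $S$.
>
> 1. If $\rho$ vanishes on all pairs in $S$, separate $S$ by arbitrary cuts and return.
> 2. Wait for the next burst $h_1,\dots,h_\Lambda$. Let the *main part* be the whole cell.
> 3. For $l=1,\dots,\Lambda$, as long as the main part has more than $\frac34|S^*|$ centers: if $h_l$ contains a center of the main part, cut the main part along $h_l$. The side inside $h_l$ becomes a new cell, and the other side remains the main part. Otherwise, skip $h_l$.
> 4. Recurse on every resulting cell, including the main part. A cell with center set $S'$ gets the state $(S',S^*)$ if $|S'|>\frac34|S^*|$, and $(S',S')$ otherwise.

We start from the state $(C,C)$. A cut removes at most $|S^*|/2$ centers from the main part, so both of its sides contain a center.

## 3 Analysis of approximation factor

**Theorem 3.1.** *For all $x\in V$ and $c\in C$, the tree built by Partition_Cell satisfies*
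$$\mathbf E[\rho(x,\mathcal T(x))]\le O(\log^2k\log\log k)\sum_jp_j^2\,\rho_j(x,c).$$

As in MPS, we bound the worst ratio in terms of itself.

**Definition 3.2.** Let $A\ge1$ be the smallest number such that, for every state $(S,S^*)$, every $x\in V$, and every $c\in S$, the tree built from that state satisfies $\mathbf E[\rho(x,\mathcal T(x))]\le A\rho(x,c)$.

**Lemma 3.3.** *The number $A$ is finite. For every initial state $(S,S^*)$, every $x\in V$, and every $c\in S$,*
$$\mathbf E[\rho(x,\mathcal T(x))]\le2\rho(x,c)+288\,\lambda^2(1+\ln A)\sum_jp_j^2\,\rho_j(x,c).$$

*Proof of Theorem 3.1.* Since $p_j\le2\lambda$, Lemma 3.3 gives $A\le2+1152\lambda^4(1+\ln A)$. Using $1+\ln A\le2\sqrt A$, we get $A=O(\lambda^8)$. Now substitute $\ln A=O(\log\lambda)$ into Lemma 3.3. ∎

### 3.1 Burst and radius bounds

We need two preliminary facts, both proved in Appendix A. The first is the standard invariance of the Sibuya distribution under thinning.

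**Lemma 3.4.** *Fix a type $j$, and let $w_l=\Pr\{\Lambda\ge l\}$. Then $\sum_{l\ge1}w_l/l=p_j$. For $U\subseteq H$, bursts of type $j$ that contain an element of $U$ arrive at rate $\mu_j(U)^{1/p_j}$. In such a burst, the number of entries in $U$ is distributed as $\Lambda$. Given their positions, these entries are independent samples from $\mu_j$ conditioned on $U$.*

Fix an initial state and a center $c$ in it. Let $(S_t,S_t^*)$ be the state of the cell containing $c$ at time $t$, and let $R_t=\max_{a\in S_t}\rho(c,a)$. An *epoch* is a maximal time interval on which $S_t^*$ is constant. There are at most $1+\log_{4/3}k\le3\lambda$ epochs.

**Lemma 3.5.** *The random variable $Y=\sup_t tR_t$ satisfies $\mathbf E[Y]\le16\lambda$.*

In particular, the algorithm terminates with probability one.

### 3.2 Recurrence lemma

Fix $x\in V$ as well, and let $U=H(x)\cup H(c)$ for the current anchor. Call a burst *risky* if it has an entry in $U$ and its first such entry contains exactly one of $x$ and $c$. A burst that is not risky keeps $x$ and $c$ together. Indeed, if the algorithm reaches the first entry in $U$, it makes that cut, because the entry contains $c$.

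**Lemma 3.6.** *Risky bursts of type $j$ arrive at rate at most $p_j\rho_j(x,c)$.*

The proof is in Appendix A. We next examine where a risky burst sends $x$. Let $Q_l=h_l\setminus(h_1\cup\dots\cup h_{l-1})$. The *exit* of a burst for a set $S$ is the first index $l$ with $x\in h_l$ and $S\cap Q_l\ne\emptyset$, if there is one.

**Lemma 3.7.** *Fix a snapshot and a family of center sets that is totally ordered by inclusion. For a random risky burst of type $j$, the expected number of indices that are the exit for some set in the family is at most $p_j+1$.*

*Proof.* Let $i_0<i_1<\cdots$ be the positions of the entries in $U$. Every exit is one of these positions. Riskiness depends only on the entry at $i_0$. Thus, by Lemma 3.4, position $i_l$ exists with probability $w_{l+1}\le w_l$.

Fix $l\ge1$. Condition on the whole burst except for the order of the $l$ entries at $i_1,\dots,i_l$. This order is uniformly random. Call one of these entries *eligible* if some order places it at $i_l$ and makes $i_l$ the exit for some set in the family.

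We claim that at most one entry is eligible. Suppose that $g$ and $g'$ are eligible through sets $S$ and $S'$, where $S'\subseteq S$. Then $x\in g'$, and some center $a\in S'$ lies in $g'$ and in no other entry among the first $i_l$. In any order that places $g$ at $i_l$, the entry $g'$ has an earlier position $i$, and $a\in S\cap Q_i$. Hence the exit for $S$ is at most $i$, a contradiction.

So, given that it exists, position $i_l$ is an exit with probability at most $1/l$. The expected number of exits is at most $1+\sum_lw_l/l=1+p_j$. ∎

*Proof of Lemma 3.3.* Let $\delta=\rho(x,c)$. If $\delta=0$, there are no risky bursts by Lemma 3.6, and the final cost is zero. There are finitely many states and points, so $A$ is finite. Assume from now on that $\delta>0$.

**Fallback regions.** For a burst $b$, let $l^*$ be the first index at which $h_1,\dots,h_{l^*}$ cover at least a quarter of $S^*$. Set $l^*=\Lambda$ if there is no such index. Let $Q_\infty$ be the complement of $h_1\cup\dots\cup h_{l^*}$. These half-spaces cover less than $\frac14+\frac12$ of $S^*$, so $S\cap Q_\infty\ne\emptyset$. The algorithm makes no cut after index $l^*$, so the main part retains $S\cap Q_\infty$.

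If the algorithm reaches the exit $l$, then $x$ enters the cell with centers $S\cap Q_l$. Otherwise, $x$ stays in the main part. Define the *fallback region* $Q$ to be $Q_l$ in the first case and $Q_\infty$ in the second. For the state at time $t$, let
$$M_t(b)=\min_{a\in S_t\cap Q}\rho(x,a).$$

**Cost of a risky burst.** If no risky burst arrives while $R_t>\delta$, the final cost is at most $2\delta$. Otherwise, let $b$ be the first such burst, and consider the state just before its arrival time $t$. Every center of $S_t$ is within distance $\delta+R_t\le2R_t$ of $x$. By Definition 3.2, the conditional expected cost is also at most $AM_t(b)$.

Let $\nu_t$ be the intensity measure of risky bursts of all types in the state at time $t$. We bound the contribution of the first risky burst by the sum over all risky bursts in the cell of $c$, and express that sum through arrival rates:
$$\mathbf E[\rho(x,\mathcal T(x))]\le2\delta+\mathbf E\int_{\{t:R_t>\delta\}}\int\min\{2R_t,\,AM_t(b)\}\,d\nu_t(b)\,dt.\tag{3}$$

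**One fallback region.** Fix the trajectory $(S_t,S_t^*)_{t\ge0}$, an epoch, a burst $b$, and a region $Q$. Let $I$ be the set of times in this epoch at which $R_t>\delta$ and $Q$ is the fallback region of $b$. Suppose $I$ has positive measure, and let $\tau=\sup I$.

On $I$, the function $M_t(b)$ is nondecreasing and at most $2R_t\le2Y/t$. Hence $M_t(b)\le2Y/\tau$ throughout $I$, and
$$\int_I\min\{2R_t,AM_t(b)\}\,dt\le\int_0^\tau\min\Big\{\frac{2Y}t,\frac{2AY}\tau\Big\}\,dt=2Y(1+\ln A).$$

**All regions.** During an epoch, $\nu_t$ is constant. In (3), $b$ is a variable of integration, so Lemma 3.7 applies to the sets $S_t$ of the fixed trajectory. By Lemmas 3.6 and 3.7, the number of fallback regions in the epoch, including $Q_\infty$, has $\nu_t$-integral at most
$$\sum_jp_j\rho_j(x,c)\,(p_j+2)\le3\sum_jp_j^2\rho_j(x,c).$$
Multiply by $2Y(1+\ln A)$, sum over at most $3\lambda$ epochs, and apply Lemma 3.5. ∎

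## 4 Lower bounds

We give two lower bounds, both proved in Appendix B. They apply to all threshold trees with at most $k$ leaves, even if the center of each leaf is chosen optimally after $p$ is revealed. Call a clustering $\kappa$ *universally good* if $\mathrm{cost}_p(X,\kappa)\le8\,\mathrm{OPT}_{k,p}(X)$ for all $p\in[1,\infty]$. Our instances have such a clustering, so the loss is caused by explainability.

**Theorem 4.1.** *Let $1\le p_0<p_1\le\infty$. For infinitely many $k$, there is a data set $X$ with a universally good $k$-clustering $\kappa$ such that every distribution over trees satisfies, for some $p\in(p_0,p_1)$,*
$$\mathbf E[\mathrm{cost}_p(X,\mathcal T)]\ge\Omega\Big(\log k\,\Big(\frac{\log k}{\log\log k}\Big)^{1-1/p_1}\Big)\,\mathrm{cost}_p(X,\kappa).$$

Consequently, no ratio $F(p)\log^{2-\varepsilon}k$ with $\varepsilon>0$ and $F$ nondecreasing is achievable for all finite $p$ at once. The instance has very large dimension. If instead $p=p_1$ is known and the feature weights are unknown, Lemma B.1 gives the same ratio against the reference clustering, for trees for $C$, in dimension polynomial in $k$.

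Two gaps remain. For a bounded range $[1,p_1]$, our results place the optimal exponent of $\log k$ between $2-1/p_1$ and $2$. For a guarantee with no dependence on $p$, they place it between $2$ and $4$.

The next theorem shows that randomization is necessary in (1).

**Theorem 4.2.** *For every $k\ge2$, there is a data set in dimension $d=2^{O(k^2)}$ with a universally good $k$-clustering against which every tree has ratio at least $k/6=\Omega(\sqrt{\log d})$ for some $p$.*

## 5 Universal algorithm

We now turn Theorem 3.1 into a guarantee for all distances at once. Write $\mathrm{cost}_\rho(X,f)=\sum_{x\in X}\rho(x,f(x))$. For a sufficiently large absolute constant $K$, set
$$\alpha_p=K\min\{p,2\lambda\}^2\lambda^2\log\lambda .$$

**Theorem 5.1.** *For every reference clustering $\kappa:X\to C$, there is a distribution over trees for $C$ such that, for every $p\in[1,\infty]$ and every distance $\rho$ of exponent $p$,*
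$$\mathbf E[\mathrm{cost}_\rho(X,\mathcal T)]\le\alpha_p\,\mathrm{cost}_\rho(X,\kappa).$$

This is an existence statement. For the unscaled norms, we also give an algorithm, whose running time counts operations on real numbers and random samples.

**Theorem 5.2.** *Let $d\ge3$. In expected polynomial time, one can find:*

1. *a list of $O(\log d\log\log d)$ trees whose average ratio is $O(\alpha_p)$ for every $p\in[1,\infty]$;*
2. *a single tree whose ratio is $O(\sqrt{\log d}\,\log^4k\log\log k)$ for every $p\in[1,\infty]$.*

Both theorems rest on the following lemma. Its proof and that of Theorem 5.2 are in Appendix C.

**Lemma 5.3.** *Given distances $\rho_1,\dots,\rho_n$ with exponents $p_j\in[1,\infty]$, one can sample in expected polynomial time a tree for $C$ with*
$$\mathbf E\sum_j\mathrm{cost}_{\rho_j}(X,\mathcal T)\le\sum_j\alpha_{p_j}\mathrm{cost}_{\rho_j}(X,\kappa).$$

*Proof of Theorem 5.1.* Trees for $C$ induce finitely many assignments on $X$, so distributions over these assignments form a compact simplex. Each distance imposes a closed constraint. It therefore suffices to satisfy any finite family $\rho_1,\dots,\rho_n$.

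Consider the zero-sum game in which one player chooses $\mathcal T$, the other chooses $j$, and the first pays $\mathrm{cost}_{\rho_j}(X,\mathcal T)-\alpha_{p_j}\mathrm{cost}_{\rho_j}(X,\kappa)$. Given a mixed strategy $(u_j)$ of the second player, apply Lemma 5.3 to the distances $u_j\rho_j$. This gives a response with expected payment at most zero. By the minimax theorem, one distribution over trees pays at most zero against every $j$. ∎

## A Proofs in Section 3

*Proof of Lemma 3.4.* Write $p=p_j$. We have $w_l=\prod_{i=1}^{l-1}(1-\frac1{pi})$, which tends to zero, and $\Pr\{\Lambda=l\}=w_l/(pl)$. Hence $\sum_lw_l/l=p$. The binomial series gives $\sum_lw_lz^{l-1}=(1-z)^{1/p-1}$, so
$$\mathbf E[z^\Lambda]=1-(1-z)^{1/p}.$$
Each entry lies in $U$ independently with probability $\pi=\mu_j(U)/\mu_j(H)$. The number of entries in $U$ therefore has generating function
$$1-\big(\pi(1-z)\big)^{1/p}=(1-\pi^{1/p})+\pi^{1/p}\,\mathbf E[z^\Lambda].$$
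This number is positive with probability $\pi^{1/p}$, and is then distributed as $\Lambda$. Multiplying by the arrival rate $\mu_j(H)^{1/p}$ gives the stated rate. The last assertion follows from the independence of the entries. ∎

*Proof of Lemma 3.5.* Fix a center $a$ with $\rho(c,a)>0$, and consider the nonincreasing process $\Phi_t=|S_t^*|\cdot\mathbf 1\{a\in S_t\}$. While $a\in S_t$, Lemma 3.4 and (2) show that bursts meeting $H(c)\cup H(a)$ arrive at rate at least
$$\sum_j\max\{\rho_j(c,m),\rho_j(a,m)\}\ge\rho(c,a)/2.$$
Each such burst multiplies $\Phi_t$ by at most $3/4$. Indeed, if Step 3 stops early, every resulting cell gets a new snapshot. Otherwise, either $c$ is cut off into a cell with at most $|S_t^*|/2$ centers, or $a$ is cut off and $c$ is not.

It follows that $\Pr\{a\in S_t\}\le\mathbf E[\Phi_t]\le ke^{-t\rho(c,a)/8}$. If $Y>y$, then some such $a$ is still in the cell at time $y/\rho(c,a)$. Thus $\Pr\{Y>y\}\le k^2e^{-y/8}$, and $\mathbf E[Y]\le8(2\ln k+1)\le16\lambda$. ∎

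*Proof of Lemma 3.6.* Write $p=p_j$, and work in the coordinates rescaled for $\rho_j$. We may assume $\mu_j(U)>0$. Let $r_i=\max\{|x_i-m_i|,|c_i-m_i|\}$, so that $\sum_ir_i^p\le\mu_j(U)$.

The half-spaces on coordinate $i$ that contain exactly one of $x$ and $c$ have total weight at most $p\,r_i^{p-1}|x_i-c_i|$. When $x_i$ and $c_i$ lie on the same side of $m_i$, this is the mean value theorem. Otherwise, it follows from $a^p+b^p\le\max\{a,b\}^{p-1}(a+b)$. Hölder's inequality now gives
$$\mu_j\big(H(x)\,\triangle\,H(c)\big)\le p\,\mu_j(U)^{1-1/p}\rho_j(x,c).$$
By Lemma 3.4, the rate of risky bursts equals the left-hand side times $\mu_j(U)^{1/p-1}$. ∎

## B Proofs of the lower bounds

### B.1 Lower bound for a sum of norms

**Lemma B.1.** *Let $1<p\le\infty$ and $\theta=1-1/p$. For infinitely many $k$, there is a reference clustering in $\{0,1\}^d$, with $d\le\mathrm{poly}(k)$, and a partition of the coordinates into blocks with the following property. Under the norm $\|y\|=\sum_f\|y_f\|_p$, where $y_f$ is the restriction of $y$ to block $f$, every tree for $C$ has ratio $\Omega\big(\log k\,(\log k/\log\log k)^\theta\big)$.*

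*Proof.* Let $\Gamma$ be a large power of two, and let $N=\lceil(2\Gamma^3)^{1/\theta}\rceil$. Let $q$ be the least power of two that is at least $N\Gamma$, and set $L=\lfloor\Gamma/\log_2(Nq)\rfloor$. Then $L\le\Gamma$ and $L=\Theta(\theta\Gamma/\log\Gamma)$. Fix disjoint sets $A_1,\dots,A_L\subset\mathbb F_q$ of size $N$.

**Coordinates.** The blocks are indexed by the polynomials of degree at most $L$ over $\mathbb F_q$. A *word* of length $s\le L$ is a sequence $v=((a_1,b_1),\dots,(a_s,b_s))$ with $a_i\in A_i$ and $b_i\in\mathbb F_q$. We write $v\preceq w$ if $v$ is a prefix of $w$. The *children* of a word are its $Nq$ extensions by one pair.

Let $J_v$ be the set of blocks $f$ with $f(a_i)=b_i$ for all $i\le s$, so that $|J_v|=q^{L+1-s}$. We use two counts.

- A block $f\in J_v$ lies in $J_w$ for exactly $N^r$ extensions $w$ of $v$ of length $s+r$.
- Two distinct blocks both lie in $J_w$ for at most $L^r$ such extensions, since distinct polynomials agree at no more than $L$ points.

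For each nonempty word $v$ and each $f\in J_v$, create a coordinate $(v,f)$ in block $f$. Split the coordinates of $v$ into two equal *halves*.

**Centers.** For each word $u$, including the empty one, the center $c_u$ equals $1$ on the coordinates of all nonempty words $w\preceq u$, and $0$ elsewhere.

Partition the children of each word $u$ into *teams* of $\Gamma$ words that share their last evaluation point. The sets $J_v$ within a team are disjoint. For every team, every choice of $\Gamma/2$ of its members, and every choice of one half of each chosen member, add a *satellite* center. It is obtained from $c_u$ by setting the chosen halves to $1$.

The number of centers satisfies $2^{\Gamma/2}\le k\le2(Nq)^L3^\Gamma\le2\cdot6^\Gamma$. Hence $\Gamma=\Theta(\log k)$, and $d\le2q(Nq)^L\le\mathrm{poly}(k)$.

**Data.** There are two kinds of points.

- For each word $z$ of length $L$ and each $f\in J_z$, the *probe* $x_{z,f}$ is $c_z$ with block $f$ set to zero. It is assigned to $c_z$, at cost $L^{1/p}$.
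- Let $v$ be a word of length $s\ge1$ with parent $u$, let $g\in J_v$, and let $1\le r\le L-s$. The *guard* $y_{v,g,r}$ is obtained from $c_u$ by setting to $1$ the $N^r$ coordinates $(w,g)$ in which $w$ extends $v$ and has length $s+r$. It has multiplicity $\Gamma L^rN^{L-s-r}$. Each copy is assigned to $c_u$, at cost $N^{r/p}$.

There are $n=(Nq)^Lq$ probes. For each length $s$,
$$\sum_{|v|=s}|J_v|\,N^{L-s}=n.\tag{4}$$
Since $LN^{-\theta}\le1/(2\Gamma L)$, the guards cost at most $nL\Gamma\sum_{r\ge1}(LN^{-\theta})^r\le n$ in total. The reference cost is therefore at most $2nL^{1/p}$.

**Good words.** Fix a tree for $C$. Every node splits the centers that reach it, so it queries one Boolean coordinate. Every center is constant on each half. Hence a root-to-leaf path queries each half at most once.

Let $P_u$ be the path followed by $c_u$. Call a child $v$ of $u$ *split* if $P_u$ queries both halves of $v$. Denote these queries, in order, by $(v,f_v)$ and $(v,f'_v)$. More than half of every team is split, since otherwise some satellite would reach the same leaf as $c_u$.

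Call a split child $v$ *good* if $P_u$ queries no coordinate $(w,f_v)$ with $w\preceq u$. The path makes at most $2L$ queries to coordinates of such words $w$. Each block lies in $J_v$ for at most $N$ children $v$. Since $q\ge8L$, at least $Nq/2-2LN\ge Nq/4$ children of $u$ are good.

**Cost of a good word.** Let $v$ be a good word of length $s$ with parent $u$. Consider the $N^{L-s}$ probes $x_{z,f_v}$ with $z\succeq v$. Such a probe differs from $c_u$ exactly in the coordinates $(w,f_v)$ with $w\preceq u$ and the coordinates $(w,g)$ with $v\preceq w\preceq z$ and $g\ne f_v$. Call it *diverted* if $P_u$ queries a coordinate of the second kind with $w\ne v$.

A probe that is not diverted follows $P_u$, answers $0$ at $(v,f_v)$, and leaves the path by answering $1$ at $(v,f'_v)$. The only centers consistent with these two answers are satellites of the team of $v$. Such a satellite has ones on halves of $\Gamma/2-1$ other team members, where the probe is zero. These coordinates lie in distinct blocks, so the probe costs at least
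$$(\Gamma/2-1)\,|J_v|/2\ge\Gamma|J_v|/8.$$

For diverted probes, we charge the guards. Consider a pair $(g,r)$ with $g\ne f_v$ and $r\ge1$ such that $P_u$ queries some $(w,g)$, where $w$ extends $v$ and has length $s+r$. By the two counts above, all queries belonging to this pair divert at most $L^rN^{L-s-r}$ probes.

The guard $y_{v,g,r}$ leaves $P_u$ by answering $1$ to one of these queries. Every center with that answer equals $1$ on all coordinates of $v$, while the guard is zero there. The copies of this guard thus cost at least $\Gamma L^rN^{L-s-r}|J_v|$ in total. This is at least $\Gamma|J_v|$ for each probe diverted by the pair.

**Total cost.** We have charged at least $\Gamma|J_v|N^{L-s}/8$ to each good word $v$ of length $s$. No point is charged twice. A guard is indexed by $v$. A charged probe reaches a satellite that determines the team of $v$, and the prefixes of $z$ lie in different teams.

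By (4), the tree costs at least $L\cdot\frac14\cdot\frac\Gamma8\cdot n$. Its ratio is therefore at least $\Gamma L^\theta/64$. Since $\theta^\theta\ge e^{-1/e}$, the lemma follows. ∎

### B.2 Making the reference clustering universally good

**Lemma B.2.** *For every reference clustering $\kappa:X\to C$ in $\mathbb R^d$, there is a data set $X'$ in dimension $d(1+2k|X|)$ with a universally good $k$-clustering $\kappa'$ and the following property. For every threshold tree $\mathcal T'$ with at most $k$ leaves, there is a tree $\mathcal T$ for $C$ such that, for all $p$ and all choices of leaf centers in $\mathcal T'$, the ratio of $\mathcal T'$ against $\kappa'$ is at least half the ratio of $\mathcal T$ against $\kappa$.*

*Proof.* Take $2k$ copies of each $x\in X$. Add $2k$ *twins* of $x$. Each twin equals $\kappa(x)$ on the old coordinates, equals $x-\kappa(x)$ on its own set of $d$ new coordinates, and is zero elsewhere. Assign all these points to $\kappa(x)$. Finally, add $M$ points at each center, assigned to that center. Then $\mathrm{cost}_p(X',\kappa')=4k\,\mathrm{cost}_p(X,\kappa)$.

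The twins of $x$ have pairwise distances at least $\|x-\kappa(x)\|_p$. In any $k$-clustering, at least $k$ of them pay at least half this amount. Hence $\mathrm{OPT}_{k,p}(X')\ge\frac k2\mathrm{cost}_p(X,\kappa)$, and $\kappa'$ is universally good.

It remains to find $\mathcal T$ with $\mathrm{cost}_p(X',\mathcal T')\ge2k\,\mathrm{cost}_p(X,\mathcal T)$ for all $p$. If a leaf of $\mathcal T'$ contains two centers $c$ and $c'$, it costs at least $M\|c-c'\|_\infty$. For large $M$, any $\mathcal T$ then works.

Otherwise, every leaf contains exactly one center. Then $\mathcal T'$ queries only old coordinates and defines a tree $\mathcal T$ for $C$. If $M\ge4k|X|$, the triangle inequality shows that the reference center is an optimal center for its leaf. The $2k$ copies of $X$ give the required cost. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Take the instance of Lemma B.1 for the exponent $p_1$. Assign distinct exponents $p_f\in(p_0,p_1)$ to the blocks. Choose them close enough to $p_1$ that $\sum_f\|y_f\|_{p_f}$ is within a factor of $2$ of the norm in that lemma. Let $t_f=1/p_f$.

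For a large parameter $B$, define a linear map $\psi$ that replaces every coordinate of block $g$ by $\lceil e^{2Bt_g}\rceil$ copies, each multiplied by $e^{-Bt_g^2}$. Threshold trees on the image correspond to threshold trees on the original instance. As $B\to\infty$, the image of $y_g$ has $\ell_{p_f}$ norm
$$(1+o(1))\,e^{Bt_f^2-B(t_f-t_g)^2}\,\|y_g\|_{p_f}.$$
The numbers $t_f$ are distinct, so
$$\sum_fe^{-Bt_f^2}\,\|\psi(y)\|_{p_f}\longrightarrow\sum_f\|y_f\|_{p_f}.$$
Only finitely many vectors $y$ occur as differences between points and centers. Thus, for large $B$, every tree for $\psi(C)$ has the ratio of Lemma B.1, up to a constant, under one fixed positive combination of the unweighted $\ell_{p_f}$ costs. For any distribution over these trees, at least one $p_f$ has this ratio in expectation. Apply Lemma B.2. ∎

*Proof of Theorem 4.2.* Take centers $c^1,\dots,c^k$ with disjoint supports, where $c^j$ has $2^{2kj}$ entries equal to $2^{-j^2}$. For $a\in\{1,\dots,k\}$ and $p=k/a$,
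$$\|c^j\|_p=2^{a^2-(a-j)^2}.$$
Let $x^j$ equal $1/k$ on one new coordinate of its own and zero elsewhere, and assign it to $c^j$. For $p=k/a$, the reference cost is at most $1+2^{a^2}\sum_{i\in\mathbb Z}2^{-i^2}\le3\cdot2^{a^2}$.

A tree for $C$ cannot query the new coordinates, so it sends all points $x^j$ to the same center $c^a$. For $p=k/a$, it pays at least $k\,2^{a^2}$, which gives the ratio $k/3$. Apply Lemma B.2. ∎

## C Universal algorithm implementation and analysis

*Proof of Lemma 5.3.* We first reduce large exponents, using the max-stable embedding of $\ell_p$ into $\ell_\infty$ (see Andoni, 2017). Suppose that $\rho_j$ has rescaling $\phi$ and exponent $p>2\lambda\ge4$. Let $Z_i=E_i^{-1/p}$, where the $E_i$ are independent standard exponential variables. For $p=\infty$, let $Z_i=1$.

For any vector $y$, the variable $\max_iZ_i|y_i|$ is distributed as $Z_1\|y\|_p$. Moreover, $1\le\mathbf E[Z_1]\le1.3$ and $\mathbf E[Z_1^2]\le2$. Take $16|V|^2$ independent samples of $Z$. By Chebyshev's inequality and a union bound, with probability at least $1/2$ the sample average of $\max_iZ_i|y_i|$ lies between $\frac12\|y\|_p$ and $2\|y\|_p$ for all differences $y$ of points in $\phi(V)$. Resample until this holds.

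For each sample and each pair of centers, select a coordinate attaining the maximum. This gives a set $I$ of at most $k^2$ coordinates per sample. Define $\rho'_j(x,z)$ as twice the sample average of $\|(Z_iy_i)_{i\in I}\|_{2\lambda}$, where $y=\phi(x)-\phi(z)$. This is a sum of distances of exponent $2\lambda$. Since $|I|^{1/(2\lambda)}\le2$,
$$\rho'_j\ge\rho_j\ \text{ on }C\times C,\qquad\rho'_j\le8\rho_j\ \text{ on }V\times V.$$

For $p_j\le2\lambda$, set $\rho'_j=\rho_j$. Run Partition_Cell on $\rho'=\sum_j\rho'_j$. With $c=\kappa(x)$, the triangle inequality gives
$$\sum_j\rho_j(x,\mathcal T(x))\le\sum_j\rho_j(x,c)+\rho'(c,\mathcal T(x))\le9\sum_j\rho_j(x,c)+\rho'(x,\mathcal T(x)).$$
Apply Theorem 3.1 and sum over $x$ to obtain the cost bound.

For the running time, Lemma 3.4 allows us to restrict $H$ to half-spaces that contain a center of $S$. Every burst then makes a cut, so there are fewer than $k$ bursts. For $p=1$, a burst has length one. For $p>1$, draw $\xi$ from the $\mathrm{Beta}(1/p,1-1/p)$ distribution, and end the burst after each entry with probability $\xi$. This gives the correct length because $\mathbf E[(1-\xi)^{l-1}]=w_l$. Given $\xi$, each run of skipped entries can be sampled in one step from a geometric distribution. ∎

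*Proof of Theorem 5.2.* If the reference cost is zero, every tree for $C$ has cost zero, so assume it is positive. For a list of exponents $p_j$, let
$$r_j(\mathcal T)=\frac{\mathrm{cost}_{p_j}(X,\mathcal T)}{\alpha_{p_j}\,\mathrm{cost}_{p_j}(X,\kappa)}.$$
By Lemma 5.3 and Markov's inequality, for any weights $u_j>0$ we can find, in at most two trials in expectation, a tree with
$$\sum_ju_jr_j(\mathcal T)\le2\sum_ju_j.\tag{5}$$

**A list of trees.** We use multiplicative weights (Arora et al., 2012). Let $g=\lceil\ln d\rceil$, and let $p_j=g/j$ for $1\le j\le g$. Start with $W_j=1$, and write $W=\sum_jW_j$. In each round, apply (5) with $u_j=W_j/W+1/g$. The resulting tree has $\sum_jW_jr_j\le4W$ and $r_j\le4g$ for all $j$. Multiply each $W_j$ by $1+r_j/(4g)$, which is at least $2^{r_j/(4g)}$.

The total weight grows by a factor of at most $1+1/g$ per round. After $\lceil g\log_2g\rceil$ rounds, the average of each $r_j$ is therefore at most $4+4\log_2e<10$. For every $p$, some $p_j\le p$ satisfies $\|y\|_p\le\|y\|_{p_j}\le e\|y\|_p$ for all $y$. The average ratio for $p$ is thus at most $10e\,\alpha_p$.

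**A single tree.** By Hölder's inequality, $t\mapsto\|y\|_{1/t}$ is log-convex on $[0,1]$, and sums of log-convex functions are log-convex. Hence $F(t)=\ln\mathrm{cost}_{1/t}(X,\kappa)$ is convex. Its slopes lie in $[0,\ln d]$.

Now let $g=\lceil\sqrt{\ln d}\,\rceil$. Mark the multiples of $1/g$ and the points where the slope of $F$ crosses a multiple of $g$. This gives at most $2g+1$ marks, which can be computed to sufficient accuracy by binary search. Between consecutive marks, the length of the interval times the variation of the slope is $O(1)$. So the chord of $F$ exceeds $F$ by $O(1)$.

Apply (5) with equal weights to the marked exponents. The resulting tree has ratio $O(g\,\alpha_\infty)$ at every mark. If its cost is positive, its log-cost is also convex, and so lies below its own chords. Its ratio is therefore $O(g\,\alpha_\infty)$ for every $p$. ∎
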